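# A universal detectability boundary for higher-order interactions in arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group interactions are sought in networks that also contain communities, hubs and many other groups, yet sharp limits on their recovery are usually derived for a specific random background. We show that the Erdős–Rényi limit persists with no model for the background, provided the answer may be a list of candidates. A hyperedge on $s=o(N)$ uniformly random nodes adds each of its pairs, with probability $p$, to an unknown $N$-node graph chosen independently of it. Suppose that its gain–cost ratio against an Erdős–Rényi graph of density $\rho$ exceeds one by a fixed margin. For fixed $p$ and $\rho$, one decoder then places the hyperedge on a list of polynomial size, with high probability, for every background of maximum degree at most $\rho N$. For cliques the boundary is $s\sim 2\ln N/\ln(1/\rho)$. When $p/\rho\to\infty$ and $ps\to\infty$, the same boundary governs approximate recovery in every background of edge density at most $\rho$, with a list size that is optimal up to an arbitrarily slowly growing factor. Below the boundary, no decoder has these guarantees. The results are information theoretic, and the decoders are not efficient.

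## I. Introduction

Many social, biological and technological systems are organized around groups whose members are observed only in pairs [1]. Inferring the groups from the resulting network is the hypergraph reconstruction problem [2]. A basic question is how much pairwise evidence a group must leave before it can be recovered.

Zang, Zhang and Kirkley [3] propose an answer based on description length. They retain a hyperedge when the compression it provides against an Erdős–Rényi code exceeds the cost of naming its nodes. For one growing hyperedge in an Erdős–Rényi background they prove that this boundary is optimal, in agreement with the hidden community threshold of Hajek, Wu and Xu [4]. In their experiments the boundary also predicts recovery when the background consists of other hyperedges, and they name heterogeneous and community-structured backgrounds as a direction for further work. Other sharp results likewise rely on a probabilistic model of the background, such as an inhomogeneous random graph [5] or the projection of a random hypergraph [6, 7].

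Much less is known without such a model. Feige [8] proposed planting a clique at a random location in an arbitrary graph. Agrimonti, Bressan and d'Orsi [9] give an efficient algorithm that finds large cliques in this setting when the planted clique has nearly linear size. In the related model of Feige and Kilian [10], where the adversary sees the planted set, Steinhardt [11] shows that recovery from one known member fails below size $\sqrt N$. Our setting also resembles an arbitrarily varying channel [12, 13]. Coding theorems for such channels choose their own codebook, however, while here the codewords are the projections of node sets. To our knowledge, no sharp information threshold has been established for a random hyperedge in an arbitrary background.

Here we prove that the gain–cost boundary is the sharp threshold for list recovery over all backgrounds, in two regimes. The first has a fixed retention probability and a maximum degree that is a fixed fraction of $N$. The second has a background of much lower density than the hyperedge and a diverging internal degree. In both, no choice of communities, hubs or competing groups raises the threshold above that of independent noise. The main argument replaces the Erdős–Rényi code by a sequential code that learns the background. We show that this code can anticipate the edges of the hyperedge only at nodes that are already recoverable.

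## II. Detection problem

### A. Observation model

Let $B$ be an unknown graph on a set $V$ of $N$ nodes, called the *background*. Independently of $B$, draw a uniformly random set $S\subseteq V$ of size $s$, and let $F$ contain each pair inside $S$ independently with probability $p$. We observe $G=B\cup F$.

A *decoder* maps $G$ to a list of node sets. It may be randomized and knows $N,s,p$ and a density bound $\rho$, but it does not know $B$. Logarithms are natural. The phrase *with high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the admissible backgrounds.

### B. Gain, cost, and detectability

If the background has density $r$, a pair inside $S$ is an edge with probability $p+(1-p)r$. The information per pair and the gain–cost ratio are

$$
D_p(r)=D_{\rm KL}\bigl(p+(1-p)r\,\big\|\,r\bigr),
\qquad
\lambda=\frac{\binom s2D_p(\rho)}{\ln\binom Ns},
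\tag{1}
$$

where $D_{\rm KL}$ is the Bernoulli divergence. The function $D_p$ is convex and nonnegative with $D_p(1)=0$, so it is nonincreasing. The single-interaction boundary of Ref. [3] is $\lambda=1$.

**Theorem 1.** *Fix $\rho\in(0,1)$, $p\in(0,1]$ and $\epsilon>0$. There is a constant $C$ such that the following holds whenever $s=o(N)$ and $\lambda\ge1+\epsilon$. Some decoder returns at most $N^C$ sets and, for every background of maximum degree at most $\rho N$, its list contains $S$ w.h.p.*

For example, a random clique of size $(2+\epsilon)\log_2N$ can be placed on a polynomial list in every graph of maximum degree at most $N/2$. Of the $\Theta(\log^2N)$ bits needed to name the clique, only $O(\log N)$ remain undetermined.

For sparse backgrounds the degree condition can be dropped, and the list size can be determined almost exactly. Put

$$
K_0=1+\frac{\rho N^2}{ps^2},
$$

which is roughly the number of hyperedges that the background's edges could represent.

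**Theorem 2.** *Fix $\epsilon,\gamma>0$ and let $\omega\to\infty$ arbitrarily slowly. Suppose that $s=o(N)$, $ps\to\infty$, $p/\rho\to\infty$ and $\lambda\ge1+\epsilon$. Some decoder returns at most $\omega K_0$ sets of size $s$ and, for every background with at most $\rho\binom N2$ edges, w.h.p. one of them contains at least $(1-\gamma)s$ nodes of $S$.*

Both theorems apply to coexisting interactions. Suppose that $G$ is the union of a fixed graph and any number of independently and uniformly placed hyperedges, with arbitrary sizes and retention probabilities. For any one hyperedge, everything else is an independent background. If that background meets the degree or density bound w.h.p., and the hyperedge meets the remaining hypotheses, then the hyperedge is recovered in the stated sense.

### C. Optimality of the boundary

**Proposition 3.** *Consider the parameter regime and backgrounds of either theorem, with $s\to\infty$ and lists consisting of sets of size $s$.*

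*(a) Suppose that $\lambda\le1-\epsilon$ and that the logarithm of the list size is $o\bigl(\ln\binom Ns\bigr)$. For every decoder there is an admissible background on which, with probability bounded away from zero, no listed set contains $(1-\epsilon/4)s$ nodes of $S$.*

*(b) A decoder that w.h.p. lists a set containing more than $3s/4$ nodes of $S$ needs lists of size $\Omega(K_0)$. In the regime of Theorem 1 we assume here that $s\le\sqrt N$.*

Part (a) covers the list sizes of both theorems, so $\lambda=1$ is sharp. Part (b) shows that a list cannot in general be avoided.

## III. Reconstruction method

### A. A sequential code for the background

The Erdős–Rényi gain locates the boundary, but ranking node sets by it does not give a decoder. If $B$ contains a clique on $\lfloor\rho N\rfloor$ nodes, then $\binom Ns^{1-o(1)}$ sets score at least as well as $S$. We therefore measure gain against a code that adapts to the background, in the spirit of prequential coding [14].

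The minimax theorem allows us to assume that $B$ is drawn from a known prior. The decoder first degrades its input. It adds $K=\lceil N^{3/2}\rceil$ independent copies of $F$, called *decoys*, to obtain a graph $X$. It then adds an Erdős–Rényi graph $W$ of small fixed density $\nu$ to obtain $Y=X\cup W$.

Identify $V$ with $\{1,\dots,N\}$, and let $\mathcal F_u$ be generated by the restrictions of $X$ and $W$ to the nodes before $u$. For $a<u$ define

$$
\pi_{au}=\mathbb P(Y_{au}=1\mid\mathcal F_u,Y_{1u},\dots,Y_{a-1,u}),
\qquad
\Lambda_{au}=\ln\Bigl(1-p+\frac{pY_{au}}{\pi_{au}}\Bigr).
\tag{2}
$$

Thus $\Lambda_{au}$ is the code length saved by declaring that the pair lies in a hyperedge. The gain from extending a set $R$ by a disjoint set $U$ is

$$
\operatorname{gain}(U\mid R)=\sum_{a\in U}\ \sum_{u\in R\cup U,\ u>a}\Lambda_{au}.
\tag{3}
$$

We repeat these definitions with the node order reversed.

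### B. Cores and extensions

It suffices to treat hyperedges of logarithmic size (Appendix B). The proof then rests on two facts.

First, no set $R$ has many nearly disjoint extensions whose gain clearly exceeds their cost $|U|\ln N$. All such extensions therefore have $\Omega(s)$ nodes in one set $Z(R)$ of size $O(s)$. This follows the disjoint-family method for counting extensions [15].

Second, the predictor might learn the hyperedge and so erase its gain, but only on a recoverable part. Roughly, call a set $R$ of earlier nodes *heavy* at $u$ if its posterior probability of lying in $S$ is at least $\delta^{|R|}$, for a small constant $\delta$. There are polynomially many heavy sets. Outside a maximal heavy subset of $S$, which we call its *core*, the hyperedge earns essentially the full Erdős–Rényi gain. The decomposition into a core and a spread remainder comes from work on sunflowers [16]. Our second-moment calculation is related to that of Ref. [17], and our independence argument is a form of the pinning lemma [18].

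> **Algorithm 1: Core-and-extension decoder**
>
> 1. Add the decoys and the noise.
> 2. In both node orders, compute the values $\Lambda_{au}$ and all heavy sets.
> 3. List all unions of a bounded number of heavy sets.
> 4. For a bounded number of rounds, add $R\cup A$ for every listed $R$ and every $A\subseteq Z(R)$, in either order.

### C. Sparse backgrounds

Theorem 2 has a more direct decoder. It adds enough decoys to make the background a vanishing fraction of all edges, which changes $\lambda$ only by a factor $1-o(1)$. A maximum edge-disjoint packing of dense subgraphs then recovers almost all hyperedges present. Since $S$ is exchangeable with the decoys, it is recovered w.h.p.

## IV. Conclusion

In the two regimes studied, the boundary derived for one interaction in independent noise is also the worst-case boundary for list recovery. Structure in the background can force a longer list, but it cannot raise the threshold.

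Several questions remain. The exponent in Theorem 1 is not optimized. We do not treat bounded internal degree, or vanishing $p$ with $p=O(\rho)$. The hyperedge must be placed uniformly and independently of the background, and it would be useful to know how much dependence can be tolerated. Finally, the decoder of Theorem 1 is obtained by a minimax argument. A polynomial-time decoder at its boundary would contradict the planted clique conjecture.

## References

[1] F. Battiston et al., Networks beyond pairwise interactions: Structure and dynamics, *Phys. Rep.* **874** (2020).

[2] J.-G. Young, G. Petri and T. P. Peixoto, Hypergraph reconstruction from network data, *Commun. Phys.* **4** (2021).

[3] Y. Zang, Y. Zhang and A. Kirkley, Scalable detection of higher-order interactions in network data, arXiv:2609.33635.

[4] B. Hajek, Y. Wu and J. Xu, Information limits for recovering a hidden community, *IEEE Trans. Inf. Theory* **63** (2017).

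[5] K. Bogerd, R. M. Castro, R. van der Hofstad and N. Verzelen, Detecting a planted community in an inhomogeneous random graph, *Bernoulli* **27** (2021).

[6] G. Bresler, C. Guo, Y. Polyanskiy and A. Yao, Partial and exact recovery of a random hypergraph from its graph projection, arXiv:2502.14988.

[7] S. Gong, Z. Li and Q. Xu, Detection and reconstruction of a random hypergraph from noisy graph projection, arXiv:2506.17527.

[8] U. Feige, Introduction to semirandom models, in *Beyond the Worst-Case Analysis of Algorithms* (Cambridge University Press, 2021).

[9] F. Agrimonti, M. Bressan and T. d'Orsi, On finding randomly planted cliques in arbitrary graphs, arXiv:2505.06725.

[10] U. Feige and J. Kilian, Heuristics for semirandom graph problems, *J. Comput. Syst. Sci.* **63** (2001).

[11] J. Steinhardt, Does robustness imply tractability? A lower bound for planted clique in the semi-random model, arXiv:1704.05120.

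[12] I. Csiszár and P. Narayan, The capacity of the arbitrarily varying channel revisited: Positivity, constraints, *IEEE Trans. Inf. Theory* **34** (1988).

[13] B. L. Hughes, The smallest list for the arbitrarily varying channel, *IEEE Trans. Inf. Theory* **43** (1997).

[14] A. P. Dawid, Statistical theory: The prequential approach, *J. R. Stat. Soc. A* **147** (1984).

[15] J. Spencer, Counting extensions, *J. Combin. Theory A* **55** (1990).

[16] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, *Ann. Math.* **194** (2021).

[17] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, A second moment proof of the spread lemma, preprint (2022).

[18] A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* **19** (2008).

## Appendix A: Recovery of a hyperedge of logarithmic size

### 1. Setting

In this Appendix only, $S$ and each decoy contain every node independently with probability $q=s/N$.

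**Proposition 4.** *Fix $\rho\in(0,1)$, $p\in(0,1]$, $\gamma>0$ and $\sigma>2/D_p(\rho)$, and let $s=(\sigma+o(1))\ln N$. There are a constant $C$ and a decoder with lists of size at most $N^C$ such that, for every background of maximum degree at most $\rho N$, the list w.h.p. contains a set $R\subseteq S$ with $|S\setminus R|\le\gamma s$.*

For each $N$ there are finitely many backgrounds and finitely many deterministic decoders. By the minimax theorem, it suffices to construct a decoder for each prior on admissible backgrounds, with bounds uniform in the prior. We fix a prior and use the construction of Sec. III A.

Choose $\nu,\zeta>0$ with $\rho+3\nu<1$ and

$$
\sigma D_p(\rho+3\nu)>2+2\zeta .
\tag{A1}
$$

Set

$$
M=\ln\frac1\nu+\ln\frac1{1-p},\qquad \xi=\frac{\zeta\gamma}{4\sigma},\qquad \eta=\frac{\xi}{2M+2},
$$

omitting the second term of $M$ when $p=1$. Since $\pi_{au}\ge\nu$, we always have $\Lambda_{au}\le M$, and $|\Lambda_{au}|\le M$ for pairs inside $S$. Also $|S|\le2s$ w.h.p.

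### 2. Profitable extensions

Call $U$ *profitable* for $R$ if the two sets are disjoint, $|R\cup U|\le2s$, and

$$
\operatorname{gain}(U\mid R)\ge|U|\ln N+2\xi s^2 .
$$

**Lemma 5.** *Let $k=\lceil3/(\sigma\xi)\rceil$. W.h.p., for every $R$ the decoder can construct a set $Z(R)$ of at most $2ks$ nodes that meets every profitable $U$ in more than $\xi s/(2M)$ nodes.*

*Proof.* Expose the data node by node. At $u$, first reveal $Y_{1u},\dots,Y_{u-1,u}$ in order, and then reveal the corresponding entries of $X$ and $W$. Each $e^{\Lambda_{au}}$ has conditional mean one. Hence every fixed set $E$ of pairs satisfies

$$
\mathbb E\exp\sum_{(a,u)\in E}\Lambda_{au}=1 .
\tag{A2}
$$

Given $R$, greedily select profitable sets $U_1,U_2,\dots$, each meeting the union of its predecessors in at most $\xi s/(2M)$ nodes. If the process stops before $k$ sets are selected, their union is the required $Z(R)$.

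Otherwise, delete from each $U_i$ the nodes of its predecessors. This removes at most $\xi s^2/M$ pairs from Eq. (3). It leaves disjoint sets $U_1',\dots,U_k'$ with

$$
\operatorname{gain}(U_i'\mid R)\ge|U_i'|\ln N+\xi s^2 .
$$

These $k$ gains involve disjoint sets of pairs. By Eq. (A2) and Markov's inequality, the probability that any such configuration exists is at most

$$
(N+1)^{2s}\Bigl(\sum_{U\subseteq V}N^{-|U|}\Bigr)^ke^{-k\xi s^2}
\le(N+1)^{2s}e^{k-3s^2/\sigma}\longrightarrow0 .\qquad\square
$$

### 3. The gain in a single row

We identify node sets with their indicator vectors. Let $T,b,w,f$ be independent random subsets of an ordered set of at most $N$ nodes. The laws of $T$ and $b$ are arbitrary, while $w$ and $f$ contain each node independently with probabilities $\nu$ and $p$. Put

$$
y^0=b\cup w,\qquad y=y^0\cup(f\cap T).
$$

Let $P_0$ be the law of $y^0$. Its support is closed under adding nodes, and

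$$
P_0(z\cup A)\ge\nu^{|A|}P_0(z)\quad\text{for all }z,A.
\tag{A3}
$$

For $z$ in the support, define

$$
\pi_a(z)=\mathbb P(y^0_a=1\mid y^0_{<a}=z_{<a}),\qquad
\Lambda_a(z)=\ln\Bigl(1-p+\frac{pz_a}{\pi_a(z)}\Bigr),
$$

and let $d_a=\mathbb E\,D_p(\pi_a(y^0))$.

Write $\mu[A]=\mathbb P(A\subseteq T,\ |T|\le2s)$. A set $R$ is *heavy* if it is empty or $\mu[R]\ge\delta^{|R|}$. Counting subsets of $T$ gives

$$
\sum_{R\text{ heavy}}\delta^{|R|}\le4^s ,
\tag{A4}
$$

so there are at most $4^s\delta^{-2s}$ heavy sets. The *core* $R(T)$ is a largest heavy subset of $T$, with ties broken by a fixed rule. Put $U=T\setminus R(T)$. By maximality, every heavy $R$ and nonempty $A$ satisfy

$$
\mathbb P\bigl(|T|\le2s,\ R(T)=R,\ A\subseteq U\bigr)\le\delta^{|R|+|A|}.
\tag{A5}
$$

Finally, define

$$
\operatorname{bias}(T)=\mathbf 1\{|T|\le2s\}\sum_{a\in U}\bigl|\mathbb E[\Lambda_a(y)\mid T]-d_a\bigr| .
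$$

**Lemma 6.** *There is a constant $\delta\in(0,1)$ such that, if $\mu[A]\le N^{-1.4}$ for every pair $A$, then $\mathbb E(\operatorname{bias}(T)-\eta s)_+=o(1)$, uniformly in the laws of $T$ and $b$.*

*Proof.* All events below are intersected with $\{|T|\le2s\}$. Let $y'=y^0\cup(f\cap U)$ be the row without the edges planted on the core.

**Step 1 (few predictions change).** Fix $A$ with $|A|\le2s$ and put $\Delta_a=\pi_a(y^0\cup A)-\pi_a(y^0)$. Write $P_0(z)=\prod_a\kappa_a(z)$, where $\kappa_a(z)$ equals $\pi_a(z)$ if $z_a=1$ and $1-\pi_a(z)$ otherwise. Consider

$$
\Phi=\prod_{a\notin A}\left(e^{\Delta_a^2/2}\sqrt{\frac{\kappa_a(y^0\cup A)}{\kappa_a(y^0)}}\right)\prod_{a\in A}\frac1{\sqrt{2\kappa_a(y^0)}} .
$$

Each factor has conditional mean at most one given $y^0_{<a}$. For $a\notin A$ this follows from

$$
\sqrt{xx'}+\sqrt{(1-x)(1-x')}\le\sqrt{1-(x-x')^2},
$$

and for $a\in A$ it follows from $\sqrt x+\sqrt{1-x}\le\sqrt2$. Thus $\mathbb E\Phi\le1$. On the other hand, Eq. (A3) gives

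$$
\Phi\ge(\nu/2)^{|A|/2}\exp\Bigl(\tfrac12\sum_{a\notin A}\Delta_a^2\Bigr).
$$

Therefore $\mathbb E\exp(\|\Delta\|_2^2/2)\le(2e/\nu)^s$.

Since $T$ is independent of $y^0$, we may take a union bound over its at most $4^s$ subsets. Outside an event of probability $e^{-s}$,

$$
\|\pi(y^0\cup A)-\pi(y^0)\|_2^2\le C_1s\quad\text{for all }A\subseteq T,
$$

where $C_1=2\ln(8e^2/\nu)$. In that case $\|\pi(y)-\pi(y')\|_2^2\le4C_1s$. With $\theta=\eta\nu/3$, the set

$$
\Gamma=\{a:|\pi_a(y)-\pi_a(y')|>\theta\}
$$

then has size at most $C_2s$, where $C_2=4C_1/\theta^2$.

**Step 2 (the core has little effect on the remainder).** For fixed $A$, the law of $w\cup(f\cap A)$ has density

$$
L_A(w)=\prod_{a\in A}\Bigl(1-p+\frac{pw_a}{\nu}\Bigr)\le\nu^{-|A|}
\tag{A6}
$$

with respect to the law of $w$. Hence the law of $(T,f\cap R(T),y')$ has density at most $\nu^{-2s}$ with respect to that of $(T,f\cap R(T),y^0)$.

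The set $\Gamma$ is a function of $y'$ and $f\cap R(T)$. Replace $y'$ by $y^0$ and condition on $(y^0,f)$. Then $\Gamma$ is a fixed set for each value of the core. Summing Eq. (A5) over its subsets and using Eq. (A4), we obtain under the original law

$$
\mathbb P\bigl(|\Gamma|\le C_2s,\ |U\cap\Gamma|\ge\theta s\bigr)
\le\nu^{-2s}\,4^s\,2^{C_2s}\,\delta^{\theta s}\le e^{-s},
$$

provided $\delta$ is small enough.

For $a\in U$ we have $y_a=y'_a$, so $|\Lambda_a(y)-\Lambda_a(y')|\le|\pi_a(y)-\pi_a(y')|/\nu$. Outside an event of probability $2e^{-s}$,

$$
\sum_{a\in U}|\Lambda_a(y)-\Lambda_a(y')|\le\frac{3\theta s}\nu=\eta s .
\tag{A7}
$$

The sum is always at most $2s/\nu$.

**Step 3 (the remainder is not anticipated).** Let $\phi_a(z)=p\Lambda_a(z\cup\{a\})+(1-p)\Lambda_a(z)$, omitting the second term if $p=1$. Then $|\phi_a|\le M$, and conditioning on $y^0_{<a}$ shows that $\mathbb E\phi_a(y^0)=d_a$. For $a\in U$, Eq. (A6) gives

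$$
\mathbb E[\Lambda_a(y')\mid T]-d_a=\mathbb E\bigl[\phi_a(y^0)\,(L_{U\setminus\{a\}}(w)-1)\mid T\bigr].
\tag{A8}
$$

Let $j_a(T)$ be the sign of this quantity when $a\in U$ and $|T|\le2s$, and zero otherwise. Let $E_a$ be the expectation of its absolute value on that event. By Cauchy–Schwarz,

$$
E_a^2\le M^2\,\mathbb E_w\Bigl(\mathbb E_T\bigl[j_a(T)(L_{U\setminus\{a\}}(w)-1)\bigr]\Bigr)^2 .
$$

We have $\mathbb E(L_A-1)(L_{A'}-1)=(1+\chi)^{|A\cap A'|}-1\ge0$, where $\chi=p^2(1-\nu)/\nu\le1/\nu$. Expanding the square and dropping the signs yields

$$
E_a^2\le M^2\sum_{A\ni a,\ |A|\ge2}\chi^{|A|-1}m_A^2,
\qquad m_A=\mathbb P(A\subseteq U,\ |T|\le2s).
$$

The hypothesis and Eqs. (A4) and (A5) give $m_A\le\min\{N^{-1.4},4^s\delta^{|A|}\}$. For any $\beta\in(0,1)$, it follows that

$$
m_A\le N^{-1.4(1-\beta)}4^{\beta s}\delta^{\beta|A|}.
$$

Also $\sum_Ax^{|A|}m_A\le(1+x)^{2s}$ for $x\ge0$. Hence

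$$
\Bigl(\sum_aE_a\Bigr)^2\le N\sum_aE_a^2
\le2sM^2N^{1-1.4(1-\beta)}\,4^{\beta s}\Bigl(1+\frac{\delta^\beta}\nu\Bigr)^{2s}.
$$

Since $s\le2\sigma\ln N$, choosing first $\beta$ and then $\delta$ small makes this $O(N^{-0.1})$. Together with Eq. (A7), this proves the lemma. $\square$

### 4. Accumulating the gain

Let $T_u=S\cap\{1,\dots,u-1\}$. Define heavy sets at $u$, and the core $R_u$ of $T_u$, using the law of $T_u$ given $\mathcal F_u$. Put

$$
g_a=\sum_{u\in S,\ u>a}\Lambda_{au},\qquad r_{au}=\mathbb P(Y_{au}=1\mid\mathcal F_u).
$$

**Lemma 7.** *W.h.p. there is a set $R^+\subseteq S$ that is a union of at most $2/\eta$ heavy sets and satisfies*

$$
\sum_{a\in S\setminus R^+}\Bigl(q\sum_{u>a}D_p(r_{au})-g_a\Bigr)_+\le\xi s^2 .
$$

*Proof.*

**Step 1 (the decoys spread the pair marginals).** Let $J$ be the largest number of the $K+1$ hyperedges that contain a common pair. The multiplicity of each pair is binomial with mean $N^{-1/2+o(1)}$, so a union bound gives $\mathbb EJ=O(1)$. The hyperedges are exchangeable given $\mathcal F_u$. Thus every pair $A$ satisfies

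$$
\mathbb P(A\subseteq S\mid\mathcal F_u)\le\mathbb E[J\mid\mathcal F_u]/K .
$$

By Markov's inequality, the hypothesis of Lemma 6 fails at a given $u$ with probability $O(N^{-0.1})$.

**Step 2 (the next background row is nearly independent of $T_u$).** Write $X_u=(X_{au})_{a<u}$, and let $X_u^0$ be the same row in the union of $B$ and the decoys. The chain rule gives

$$
\sum_uI(T_u;X_u\mid\mathcal F_u)\le H(S)=O(\ln^2N).
$$

Let $\tau_u$ be the total variation distance between the law of $X_u^0$ given $(\mathcal F_u,T_u)$ and the law of $X_u$ given $\mathcal F_u$. The two rows agree unless $u\in S$. By Pinsker's inequality,

$$
\mathbb E\tau_u\le q+\sqrt{I(T_u;X_u\mid\mathcal F_u)/2},
\qquad\text{so}\qquad
\frac1N\sum_u\mathbb E\tau_u=o(1).
$$

**Step 3 (application of Lemma 6).** For $a\in T_u$, put

$$
\bar\Lambda_{au}=\mathbb E[\Lambda_{au}\mid\mathcal F_u,T_u,u\in S].
$$

Condition on $\mathcal F_u$, and apply Lemma 6 with $T$ and $b$ distributed as $T_u$ and $X_u$. The predictor in the lemma is then exactly that of Eq. (2).

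The event $u\in S$ is independent of $(\mathcal F_u,T_u,X_u^0)$. Given this event, row $u$ of $Y$ is $X_u^0\cup w\cup(f\cap T_u)$ with fresh $w$ and $f$. Therefore $\bar\Lambda_{au}$ differs from $\mathbb E[\Lambda_a(y)\mid T=T_u]$ by at most $2M\tau_u$. Jensen's inequality gives $d_a\ge D_p(r_{au})$. Combining these facts with Steps 1 and 2, on the event $|S|\le2s$ we have

$$
\sum_{a\in T_u\setminus R_u}\bigl(D_p(r_{au})-\bar\Lambda_{au}\bigr)_+\le\eta s+\varepsilon_u,
\tag{A9}
$$

where $\varepsilon_u\ge0$ and $N^{-1}\sum_u\mathbb E\varepsilon_u=o(s)$.

**Step 4 (one core for all rows).** Start with $R^+=\varnothing$. While some $u$ has $|R_u\setminus R^+|>\eta s$, add $R_u$ to $R^+$. If $|S|\le2s$, this stops within $2/\eta$ steps. Afterwards the nodes of $R_u\setminus R^+$ add at most $2M\eta s$ to the sum in Eq. (A9). Summing over $u$ and using Markov's inequality, w.h.p.

$$
q\sum_u\sum_{a\in T_u\setminus R^+}\bigl(D_p(r_{au})-\bar\Lambda_{au}\bigr)_+\le(2M+1)\eta s^2+o(s^2).
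\tag{A10}
$$

Given $a\in S$, the difference $g_a-q\sum_{u>a}\bar\Lambda_{au}$ is a sum of martingale differences for the filtration generated by $(\mathcal F_u,T_u)$. Its variance is at most $sM^2$. Hence

$$
\mathbb E\sum_{a\in S}\Bigl|g_a-q\sum_{u>a}\bar\Lambda_{au}\Bigr|\le Ms^{3/2}.
$$

With Eq. (A10) and $(2M+2)\eta=\xi$, this proves the lemma. $\square$

### 5. Proof of Proposition 4

Apply Lemmas 5 and 7 in both node orders. Denote the resulting sets and gains by $R^\pm$ and $g_a^\pm$, and let $R_0=R^+\cup R^-$. For $u<a$, let $r_{au}$ refer to the reversed order.

The hyperedge and the decoys add $N^{1/2+o(1)}$ to the maximum degree, so w.h.p. $Y$ has maximum degree at most $(\rho+2\nu)N$. Azuma's inequality, applied in each order, shows that w.h.p. $\sum_{u\ne a}(r_{au}-Y_{au})=o(N)$ for all $a$. Convexity and monotonicity of $D_p$, together with Eq. (A1), then give

$$
q\sum_{u\ne a}D_p(r_{au})\ge q(N-1)D_p(\rho+3\nu)\ge(2+2\zeta)\ln N .
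$$

Suppose that $R_0\subseteq R\subseteq S$ and that $U=S\setminus R$ has more than $\gamma s$ nodes. By Lemma 7,

$$
\sum_{a\in U}(g_a^++g_a^-)\ge(2+2\zeta)|U|\ln N-2\xi s^2 .
$$

The left side is the sum of $\operatorname{gain}(U\mid R)$ over the two orders. Since $\zeta\gamma s\ln N=(4+o(1))\xi s^2$, the set $U$ is profitable in at least one order. In that order, Lemma 5 shows that adding $U\cap Z(R)$ to $R$ adds more than $\xi s/(2M)$ nodes of $S$. After at most $4M/\xi$ such rounds, $|S\setminus R|\le\gamma s$.

Algorithm 1 enumerates every choice made here, skipping any $Z(R)$ with more than $2ks$ nodes. There are at most $(2N4^s\delta^{-2s})^{4/\eta}$ choices of $R_0$ and at most $2\cdot4^{ks}$ choices per round. Since $s=O(\ln N)$, the list has polynomial size. $\square$

## Appendix B: Proof of Theorem 1

**Step 1 (subsampling).** Write $D=D_p(\rho)$, $q=s/N$ and $\sigma=(2+\epsilon)/D$. The hypothesis gives $sD\ge2(1+\epsilon)\ln(N/s)$. Considering separately $s\le\ln^2N$ and $s>\ln^2N$, we obtain

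$$
sD\ge(2+2\epsilon-o(1))\ln N .
$$

Let $n$ be the largest integer with $qn\le\sigma\ln n$. Then $n\to\infty$, $n\le N$ and $qn=(\sigma+o(1))\ln n$. Let $h=\lfloor\ln N/\ln n\rfloor$. For some constant $\epsilon'>0$,

$$
hn\le(1-\epsilon')N,\qquad hqn\ge(\sigma/2-o(1))\ln N .
$$

Choose $h$ disjoint random groups of $n$ nodes, and fix $\rho_1\in(\rho,1)$ with $\sigma D_p(\rho_1)>2$. Any given group induces a background of maximum degree at most $\rho_1n$ with probability $1-o(1)$.

The restriction of $S$ to a group has, at a set $A$, the density

$$
\frac{\mathbb P(\operatorname{Bin}(N-n,q)=s-|A|)}{\mathbb P(\operatorname{Bin}(N,q)=s)}=O(1/\sqrt{\epsilon'})
$$

with respect to independent sampling at rate $q$. The decoder of Proposition 4 therefore succeeds in each group with probability $1-o(1)$.

List all unions that take at most one set from each group's list. There are at most $(n^C+1)^h\le N^{C+1}$ of them. Let $S'$ be the part of $S$ lying in the groups and put $t=|S'|$, so that $t=(1+o(1))hqn$ w.h.p. By Cauchy–Schwarz, the failed groups contain $o(hqn)$ nodes of $S$ in expectation. Hence w.h.p. the list contains a set $R\subseteq S'$ with $|S'\setminus R|\le2\gamma t$.

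**Step 2 (exact recovery).** Choose $p'<p$ with $(\sigma/2)D_{p'}(\rho)>1$, and take $\gamma<(p-p')(1-\rho)/4$. Define

$$
\operatorname{Ext}(R,t)=\Bigl\{v:\ v\text{ has at least }\Bigl(p'+(1-p')\frac{\deg_Gv}N\Bigr)t\text{ neighbors in }R\Bigr\}.
$$

Given $t$, the set $S'$ is a uniform $t$-subset of $V$. Write $\rho_v=\deg_B(v)/N$. The Chernoff bound holds for sampling without replacement. It shows that $v$ has at least $(p'+(1-p')\rho_v)t$ background neighbors in $S'$ with probability at most

$$
e^{-tD_{p'}(\rho_v)}\le e^{-tD_{p'}(\rho)}=o(1/N).
$$

Nodes outside $S$ have only background edges, so w.h.p. none of them lies in $\operatorname{Ext}(R,t)$.

A node $v\in S$ has at least $(p+(1-p)\rho_v-\gamma)t$ neighbors in $S'$, except with probability $e^{-\Omega(t)}$. Its observed degree is at most $\rho_vN+s$. By the choice of $\gamma$, it then lies in $\operatorname{Ext}(R,t)$. Both conclusions hold simultaneously for all $R\subseteq S'$ with $|S'\setminus R|\le2\gamma t$.

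Thus $R'=\operatorname{Ext}(R,t)$ is w.h.p. a subset of $S$ of size $(1-o(1))s$. Repeat the argument with $(S,s,R')$ in place of $(S',t,R)$. Since $se^{-\Omega(s)}\to0$, every member now passes the test, and $\operatorname{Ext}(R',s)=S$ w.h.p. The decoder tries every listed $R$ and every $t\le s$, giving at most $N^{C+2}$ sets. $\square$

## Appendix C: Proof of Theorem 2

**Step 1 (decoys and thinning).** Put $q=s/N$ and $\ell=\ln(1/q)$. Since $p/\rho\to\infty$, we have $D_p(\rho)=(1+o(1))p\ln(p/\rho)$, and hence

$$
ps\ln(p/\rho)\ge(2+2\epsilon-o(1))\ell .
$$

We may assume $\omega\le\min\{\ell,\ln(p/\rho)\}$. Define

$$
K=\lfloor\omega K_0\rfloor,\qquad
\alpha=\ln\frac1{Kq^2},\qquad
d=\min\Bigl\{ps,\ \max\Bigl\{\sqrt\ell,\frac{(2+2\epsilon)\ell}{\ln(p/\rho)}\Bigr\}\Bigr\}.
$$

Because $Kq^2\le\omega(q^2+\rho/p)$, we have $\alpha\ge(1-o(1))\min\{2\ell,\ln(p/\rho)\}$. Consequently

$$
Kq^2\to0,\qquad d\to\infty,\qquad d=o(\ell),\qquad d\alpha\ge(2+\epsilon)\ell .
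\tag{C1}
$$

The decoder adds $K-1$ decoys and then keeps each edge of the resulting graph independently with probability $d/(ps)$. Let $(S_i,F_i)$, $1\le i\le K$, be the node sets and surviving edges of all the hyperedges, including the original one. Each $F_i$ is an Erdős–Rényi graph on $S_i$ with edge probability $d/s$. The background retains $o(Kds)$ edges w.h.p.

**Step 2 (typical hyperedges).** Fix a small $\theta>0$. Call $F_i$ *typical* if every set of $k\ge3$ of its nodes spans at most

$$
(k-2)\,\frac d2\Bigl(\frac ks+\theta\Bigr)
\tag{C2}
$$

edges. Put $\theta'=\theta/7$. For large $s$, this bound is at least $dk^2/(2s)+\theta'dk$. By the Chernoff bound, some $k$-set exceeds it with probability at most

$$
\exp\Bigl(k\ln\frac{es}k-\frac{\theta'dk}2\ln\Bigl(1+\frac{2\theta's}k\Bigr)\Bigr).
$$

The ratio $\ln(1+2\theta'x)/\ln(ex)$ is bounded away from zero for $x\ge1$, and $d\to\infty$. These probabilities therefore sum to $o(1)$. By Cauchy–Schwarz and Markov's inequality, the atypical hyperedges have $o(Kds)$ edges in total w.h.p.

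Color each edge that belongs to a typical hyperedge with the index of one such hyperedge. Only $o(Kds)$ edges remain uncolored.

**Step 3 (counting colored trees).** Fix an $s$-set $T$. Consider families of edge-disjoint colored trees in $T$, each with at least two nodes, in which trees of equal color are node-disjoint. A given family with tree sizes $k_j$ occurs in the corresponding graphs $F_i$ with probability at most $\prod_jq^{k_j}(d/s)^{k_j-1}$.

Give a tree on $k$ nodes the weight $e^\alpha z^{k-2}$, where $z=1/(2edq)$, and multiply weights within a family. There are at most $(es)^k$ trees on $k$ nodes of $T$. The expected total weight of the families that occur is thus at most

$$
\exp\Bigl(\sum_{k\ge2}e^\alpha z^{k-2}K(es)^kq^k(d/s)^{k-1}\Bigr)\le\exp(2e^2ds)=e^{o(s\ell)} .
$$

Apply Markov's inequality and sum over the $e^{(1+o(1))s\ell}$ choices of $T$. W.h.p. every family that occurs in any $T$, with $h$ trees and $r=\sum_j(k_j-2)$, satisfies $h\alpha+r\ln z\le(1+o(1))s\ell$. Put $x=2h/(ds)$ and $y=r/s$. By Eq. (C1),

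$$
(1+\epsilon/2)x+y\le1+o(1).
\tag{C3}
$$

**Step 4 (dense subgraphs come from one hyperedge).** Let $Q$ consist of at least $(1-3\theta)ds/2$ colored edges inside an $s$-set. Apply Step 3 to spanning trees of its monochromatic components. If the largest component has $\kappa s$ nodes, Eq. (C2) gives

$$
1-3\theta\le x+y(\kappa+\theta).
$$

Together with Eq. (C3), this yields $\epsilon x/2+y(1-\kappa)\le4\theta+o(1)$. Hence $x=O(\theta)$, $y=1-O(\theta)$ and $\kappa=1-O(\theta)$, with constants depending only on $\epsilon$.

The other components have $\sum_j(k_j-2)=O(\theta)s$, so they contain $O(\theta)ds$ edges. Let $i$ be the color of the largest component. For small enough $\theta$, this component contains at least $(1-\gamma)s$ nodes of $S_i$ and more than half the edges of $F_i$.

**Step 5 (packing).** The decoder chooses a largest family of at most $K$ edge-disjoint subgraphs, each on $s$ nodes and with at least $(1-2\theta)ds/2$ edges. It breaks ties using only the thinned graph and returns the node sets.

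An edge of one hyperedge belongs to another with probability at most $Kq^2=o(1)$. So w.h.p. all but $o(K)$ hyperedges have enough unshared edges to qualify, and the family has $(1-o(1))K$ members.

Only $o(K)$ members have more than $\theta ds/2$ uncolored edges. Step 4 associates each remaining member with a hyperedge. These hyperedges are distinct, because edge-disjoint members cannot both contain more than half of one $F_i$. Thus $(1-o(1))K$ hyperedges are recovered w.h.p. The $K$ hyperedges are exchangeable given the thinned graph, so $S$ is recovered with probability $1-o(1)$. $\square$

## Appendix D: Proof of Proposition 3

**Part (a).** Take an Erdős–Rényi background of density $\rho'$. In the regime of Theorem 1, let $\rho'<\rho$ be a constant close to $\rho$. In the regime of Theorem 2, let $\rho'=\rho/2$. In the latter case, $\lambda\le1$ and $ps\to\infty$ imply $\rho\ge ps/N$ for large $N$, so $\rho N^2\to\infty$. In both cases the background is admissible w.h.p., and

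$$
\binom s2D_p(\rho')\le(1-\epsilon/2)\ln\binom Ns .
$$

The left side is the divergence of the law of $(S,G)$ from the law under which $G$ is an Erdős–Rényi graph independent of $S$. Under the second law, a list of size $L$ succeeds with probability at most $L\,2^s(s/N)^{(1-\epsilon/4)s}$. By the data processing inequality, the true success probability $P$ satisfies

$$
(1-\epsilon/2)\ln\binom Ns\ge P\,(1-\epsilon/4-o(1))\ln\binom Ns-\ln2 .
$$

Thus $P$ is bounded away from one, and the same holds for some admissible background.

**Part (b).** We use the symmetrization argument for arbitrarily varying channels [12, 13]. Let $B$ be the union of $K$ independent copies of $F$. Take $K=\lfloor\rho N^2/(2s^2)\rfloor$ in the regime of Theorem 1 and $K=\lfloor\rho N^2/(2ps^2)\rfloor$ in that of Theorem 2. Chernoff bounds on the node memberships and on the edge count, respectively, show that $B$ is admissible w.h.p.

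Since $K=O(N^2/s^2)$, some two of the $K+1$ node sets share at least $s/2$ nodes with probability at most $(K+1)^22^s(s/N)^{s/2}=o(1)$. Otherwise, each listed set contains more than $3s/4$ nodes of at most one of them. By exchangeability, a decoder that recovers $S$ w.h.p. recovers $(1-o(1))(K+1)$ of these sets in expectation. Its lists therefore have size $\Omega(K_0)$. $\square$
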